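\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Off-Grid Recovery Beyond the Coherence Limit]{Off-Grid Source Recovery Beyond the Coherence Limit with Applications to Open Spherical Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of plane waves with off-grid directions from one snapshot on a fixed array. The directions are drawn independently, one from each of several separated sets. The amplitudes are arbitrary and may depend on the directions. We show that total variation minimization is exact and stable under a condition on the sum of the \emph{squared} coherences between the sets. For measurements on a single sphere of radius $R$ at wavenumber $\omega$, we prove that order $(\omega R)^2$ sources are recovered with optimal noise amplification, even at the interior resonances. This order is the best possible. Bounds that add coherences stop at order $\omega R$, and we show that this many unstructured plane waves can already be almost invisible on the sphere.
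\end{abstract}

\maketitle

\section{Introduction}
A basic inverse source problem asks for the directions and amplitudes of $k$ plane waves, given their sum at a set of detectors. The directions range over a continuum, so this is an off-grid sparse recovery problem. It is well understood when the measurements can be combined into a beam pattern whose sidelobes, added in absolute value over the sources, are small \cite{BDF,BLPF,CF}. It is also understood for random subsets of such measurements \cite{PKP,TBSR}, and for filled apertures, where subspace methods apply \cite{FL}. Much less is known for a fixed array whose sidelobes are low but not summable.

Donato and Levinson \cite{DL} studied such an array. Their detectors cover a sphere of radius $R$, and the sources lie in known disjoint sets. They analyzed a structured hard thresholding algorithm through the coherence within and between these sets, and observed recovery far outside the range of their theory. Two things limit any analysis of this kind. First, the coherence within a set tends to $1$ as the grid is refined. Second, with $\kappa=\omega R$, the correlation between directions at distance $r\le2$ is $\sin(\kappa r)/(\kappa r)$. Adding the envelope of this function over the sources gives nothing once $k$ exceeds a multiple of $\kappa$. The data have order $\kappa^2$ degrees of freedom, so this is a square-root bottleneck.

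The second difficulty has a physical cause. The array multiplies the spherical harmonics of degree $l$ by the spherical Bessel function $j_l(\kappa)$, which oscillates in $l$. This is the known weakness of \emph{open} spherical arrays in acoustics, and the reason that rigid spheres or two concentric spheres are used \cite{Ra}. At a resonance one of the factors is zero, and at every high frequency some are much smaller than their typical size. One therefore cannot divide by them and apply the theory of super-resolution on the sphere \cite{BDF} without losing uniform stability.

In this paper we overcome both difficulties when each source is placed at random within its set. The array is deterministic, and one event of high probability covers all complex amplitudes. There are three results.
\begin{itemize}
\item For a general array, the sum of the coherences between the sets can be replaced by the sum of their squares, up to a logarithm. Within a set, only an average of the coherence has to be small (Theorem \ref{thm:general}).
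\item For the open sphere no logarithm is needed. Sources a constant number of Rayleigh lengths apart are recovered exactly and stably, with constants independent of the frequency. This allows $k$ of order $\kappa^2$ (Theorem \ref{thm:sphere}, our main result).
\item Without structure, order $\kappa$ plane waves can almost cancel on the whole sphere, and this exponent is sharp (Proposition \ref{prop:silent}).
\end{itemize}
The recovery method is total variation minimization. It is not told $k$, the sets, or the laws of the directions.

The closest earlier results concern finite dictionaries. Tropp \cite{Tr} and Cand\`es and Plan \cite{CP} passed the square-root bottleneck for fixed incoherent matrices, using random supports and random signs and losing a logarithm. Recently, linear sparsity with arbitrary coefficients on a random support was obtained for randomly subsampled unitary matrices \cite{CZ}, and the contraction principle was used in \cite{Proj} to control the mass of null vectors on a random support. These results do not cover a continuum of atoms with coherence $1$. We also borrow several techniques. The passage from dual certificates to error bounds follows \cite{CF,CF2}. Symmetrization and contraction are used as in Talagrand's work on subspaces of $L^1$ \cite{Ta}. The logarithm is removed by repeated truncation, an idea familiar from Kashin representations \cite{LV}, which we combine with the Maurey--Pisier rotation argument \cite{Pi}.

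Section 2 sets up the problem, and Section 3 treats general arrays. Section 4 proves the result for the sphere. Section 5 compares it with the worst case, and Section 6 lists what remains open.

\section{Background and the Recovery Problem}
We write $\Sp$ for the unit sphere in $\R^3$ and $\sigma$ for its uniform probability measure. The norm of $L^p(\sigma)$ or of $\ell_p$ is $\|\cdot\|_p$. Distances are Euclidean, so a cap of radius $r\le2$ has measure $r^2/4$. The letters $C,c$ denote positive constants, which are absolute unless a dependence is indicated.

\subsection{The Inverse Source Problem}
An \emph{array} is a probability measure $\nu$ on the closed unit ball. A point $d$ in its support stands for a detector at $Rd$. Let $\kappa=\omega R\ge2$. A complex measure $f$ on $\Sp$ produces the data $Af\in L^2(\nu)$, where
\[
Af(d)=\int_\Sp e^{i\kappa d\cdot x}\,df(x),\qquad A^*q(x)=\int q(d)e^{-i\kappa d\cdot x}\,d\nu(d).
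\]
The norm of $L^2(\nu)$ is written $\|\cdot\|$. Plane waves with directions $\Theta_j$ and amplitudes $a_j$ correspond to $f=\sum_ja_j\delta_{\Theta_j}$. If $\nu$ is uniform on $M$ points, then $A$ is the column-normalized sensing matrix of \cite{DL}, with one column for every direction. Given $b$ with $\|Af-b\|\le\delta$, we solve
\begin{equation}\label{eq:tv}
\text{minimize }\|\hat f\|_{\TV}\quad\text{subject to}\quad\|A\hat f-b\|\le\delta .
\end{equation}

Errors are measured at the Rayleigh scale $1/\kappa$. For $g\in C^2(\Sp)$, let $|g|_\cC(x)$ be the maximum of $\kappa^{-m}|\partial^mg(x)|$ over $m=0,1,2$, where $\partial$ is the derivative along any unit-speed great circle through $x$. Put
\[
\|g\|_\cC=\sup_x|g|_\cC(x),\qquad\|h\|_*=\sup_{\|g\|_\cC\le1}\Big|\int g\,dh\Big| .
\]
For a finite set $X\subset\Sp$, let $w_X(x)=\min\{1,\kappa^2\dist(x,X)^2\}$.

\begin{definition}
The set $X$ is \emph{$(C,\Lambda)$-resolved} if all measures $f,\hat f$ with $\|\hat f\|_\TV\le\|f\|_\TV$ satisfy
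\begin{equation}\label{eq:resolved}
\|\hat f-f\|_*+\int w_X\,d|\hat f|\le C\Big(\Lambda\|A(\hat f-f)\|+|f|(\Sp\setminus X)\Big).
\end{equation}
\end{definition}

Suppose that $X$ is resolved and that $f$ is any measure supported on $X$. If $\delta=0$, then $f$ is the unique solution of \eqref{eq:tv}. In general the left side of \eqref{eq:resolved} is at most $2C\Lambda\delta$. Its first term controls the sum of the amplitude errors, and its second term controls misplaced mass.

The same estimate covers any grid that comes within distance $h$ of each source. Moving the sources to the grid changes the data by at most $\kappa h\|a\|_1$ and does not increase the total variation. Hence the bound $2C\Lambda\delta$ also holds for \eqref{eq:tv} restricted to the grid, provided that $\delta$ includes this amount. The constants do not deteriorate as the grid is refined.

For $k$ points at least $1/\kappa$ apart, the best possible order of $\Lambda$ is $\sqrt k$. Indeed, averaging gives signs $a_j=\pm1$ with $\|Af\|\le\sqrt k$, while $\|f\|_*\ge ck$, and one can take $\hat f=0$.

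\subsection{Structured Sources}
We use the following model throughout. There are closed sets $S_1,\dots,S_k\subset\Sp$ at mutual distance at least $\Delta\ge1/\kappa$. The directions $\Theta_j\in S_j$ are independent random points, and $X=\{\Theta_1,\dots,\Theta_k\}$. The first off-grid experiment in \cite{DL} generates its sources in this way. Being resolved is a property of $X$ alone, so the amplitudes may be chosen by an adversary who knows the directions.

\section{Analysis for a General Array}
With one source in each set, the convergence condition of \cite[Corollary 3.6]{DL} is
\[
3\max_n\mu_{S_n}+3(k-1)\max_{m\ne n}\mu_{S_n,S_m}<1,
\]
where $\mu_{S_n}$ and $\mu_{S_n,S_m}$ are the largest correlations of distinct columns within a set and between two sets. We will replace the first term by an average and the second by a sum of squares.

Let $\hat\nu(\xi)=\int e^{i\xi\cdot d}\,d\nu(d)$, so that the correlation between directions $x$ and $y$ is $\hat\nu(\kappa(y-x))$. We assume that the array is centered and can locate a single source, in the sense that for some $\alpha>0$,
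\begin{equation}\label{eq:mainlobe}
\int d\;d\nu(d)=0,\qquad|\hat\nu(\xi)|\le1-\alpha\min\{1,|\xi|^2\}\quad\text{for }|\xi|\le2\kappa .
\end{equation}
Off the grid, derivatives of the correlation also matter.

\begin{definition}
Let $\mu(x,y)=\max_{|\beta|\le3}|(\partial^\beta\hat\nu)(\kappa(y-x))|$. The \emph{mean inner coherence}, the \emph{peak outer coherence} and the \emph{squared outer coherence} are
\begin{align*}
\mu_{\rm in}&=\sup_{x\in\Sp}\sum_j\E\big[\mu(x,\Theta_j)\,1_{|x-\Theta_j|<\Delta/2}\big],\\
\mu_{\rm out}&=\sup_{|x-y|\ge\Delta/4}\mu(x,y),\\
v&=\sup_{x\in\Sp}\sum_j\E\big[\mu(x,\Theta_j)^2\,1_{|x-\Theta_j|\ge\Delta/4}\big].
\end{align*}
\end{definition}
At most one term in the first sum is nonzero. Also $v\le k\mu_{\rm out}^2$.

\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:mainlobe} holds. There are constants $c_\alpha,C_\alpha>0$ such that, if
\begin{equation}\label{eq:cond}
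\mu_{\rm in}+(\mu_{\rm out}+v)\log\kappa\le c_\alpha,
\end{equation}
then $X$ is $(C_\alpha,\sqrt k+\log\kappa)$-resolved with probability at least $1-\kappa^{-10}$.
\end{theorem}

The proof shows that the array can synthesize any bounded combination of main lobes centered on $X$, with almost no sidelobes. The difficulty of synthesizing a pattern $g$ is measured by the seminorm
\[
\cN_\tau(g)=\inf_{q\in L^2(\nu)}\big\{\|g-A^*q\|_\cC+\tau\|q\|\big\},\qquad\tau>0 .
\]
Note that $\cN_\tau(g)\le\|g\|_\cC$. For $B\ge1$, a \emph{$B$-lobe system} at $y$ consists of functions $\psi_0,\dots,\psi_3$ with $\|\psi_r\|_\cC\le B$ and the following properties.
\begin{enumerate}[(a)]
\item $\psi_0(y)=1$ and $|\psi_0(x)|\le1-B^{-1}\min\{1,\kappa^2|x-y|^2\}$ on $\Sp$.
\item If $|g|_\cC(y)\le1$, then some combination $\sum_rs_r\psi_r$ with $|s_r|\le B$ has the same value and gradient at $y$ as $g$.
\end{enumerate}
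Let $V_j$ be the set of $x\in\Sp$ for which $\Theta_j$ is a nearest point of $X$.

We use two lemmas, both of which are needed again in Section 4. The first is deterministic. The second uses the randomness of the directions to pass from random signs to all signs.

\begin{lemma}\label{lem:cert}
Let $(\psi_{j,r})_r$ be a $B$-lobe system at $\Theta_j$ for each $j$, and let $\eps=1/(360B^4)$. Suppose that
\begin{align}
\sum_{i\ne j}\sum_r|\psi_{i,r}|_\cC(x)&\le\eps\qquad\text{for all }j\text{ and }x\in V_j,\label{eq:overlap}\\
\max_{s\in[-1,1]^k}\cN_\tau\Big(\sum_js_j\psi_{j,r}\Big)&<\eps\qquad\text{for }r=0,\dots,3.\label{eq:synth}
\end{align}
Then $X$ is $(C_B,1/\tau)$-resolved.
\end{lemma}

\begin{proof}
Put $\theta=9B\eps=1/(40B^3)$. Take complex numbers $|s_{j,r}|\le B$ and let $F_j=\sum_rs_{j,r}\psi_{j,r}$. Applying \eqref{eq:synth} to real and imaginary parts gives $\cN_\tau(\sum_jF_j)<8B\eps$. Together with \eqref{eq:overlap}, this yields $q^{(0)}$ with
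\[
\|q^{(0)}\|\le\theta/\tau,\qquad|A^*q^{(0)}-F_j|_\cC\le\theta\quad\text{on }V_j .
\]
By (b), the value and gradient of $A^*q^{(0)}-F_j$ at $\Theta_j$ are cancelled by a combination $F_j^{(1)}$ with coefficients at most $B\theta$. Repeat the construction with the $F_j^{(1)}$, and continue. At step $n$ all bounds are multiplied by $\theta^n$. Thus $q=\sum_nq^{(n)}$ has norm at most $1/\tau$, and $\eta=A^*q$ satisfies
\[
\eta-F_j=\sum_{n\ge0}\big(A^*q^{(n)}-F_j^{(n)}+F_j^{(n+1)}\big),\qquad F^{(0)}_j=F_j.
\]
Each term has zero value and gradient at $\Theta_j$. On $V_j$ we have $|\eta-F_j|_\cC\le(1+4B^2)\sum_n\theta^{n+1}\le10B^2\theta$. A shortest arc from $\Theta_j$ to $x\in V_j$ stays in $V_j$ and has length at most $\frac\pi2|x-\Theta_j|$. Taylor's formula along this arc gives
\begin{equation}\label{eq:taylor}
|\eta-F_j|\le20B^2\theta\,w_X=\frac{w_X}{2B}\quad\text{on }V_j .
\end{equation}

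Now let $\|\hat f\|_\TV\le\|f\|_\TV$, and put $h=\hat f-f$ and $t=|f|(\Sp\setminus X)$. First take $F_j=s_j\psi_{j,0}$, where $|s_j|=1$ and $\bar s_jf(\{\Theta_j\})\ge0$. By (a) and \eqref{eq:taylor}, $\eta(\Theta_j)=s_j$ and $|\eta|\le1-w_X/(2B)$. Since $|\int\bar\eta\,dh|=|\langle Ah,q\rangle|\le\|Ah\|/\tau$,
\begin{align*}
\frac1{2B}\int w_X\,d|\hat f|&\le\|\hat f\|_\TV-\operatorname{Re}\int\bar\eta\,d\hat f\\
&\le\|f\|_\TV-\operatorname{Re}\int\bar\eta\,df+\frac{\|Ah\|}\tau\le2t+\frac{\|Ah\|}\tau .
\end{align*}
Next let $\|g\|_\cC\le1$, and choose $F_j$ with the value and gradient of $g$ at $\Theta_j$. Taylor's formula for $g-F_j$ and \eqref{eq:taylor} give $|g-\eta|\le12B^2w_X$. Therefore
\[
\Big|\int\bar g\,dh\Big|\le\frac{\|Ah\|}\tau+12B^2\Big(\int w_X\,d|\hat f|+t\Big).
\]
The last two displays prove \eqref{eq:resolved}.
\end{proof}

Below, $\zeta_1,\zeta_2,\dots$ are independent uniform signs, independent of the directions.

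\begin{lemma}\label{lem:signs}
Let $\psi_j\in C^2(\Sp)$ be a continuous function of $\Theta_j$, with $\cN_\tau(\psi_j)\le\beta$. Suppose that
\begin{equation}\label{eq:twoterms}
\sup_x\sum_j\E\,|\psi_j|_\cC(x)+2\,\E\,\cN_\tau\Big(\sum_j\zeta_j\psi_j\Big)\le\frac\eps2 .
\end{equation}
Then $Z=\max_{s\in[-1,1]^k}\cN_\tau(\sum_js_j\psi_j)$ satisfies $\Prob(Z\ge\eps)\le e^{-\eps/(6\beta)}$.
\end{lemma}

\begin{proof}
Let $\lambda$ range over the real-linear functionals on $C^2(\Sp)$ with $|\lambda|\le\cN_\tau$. By the Hahn--Banach theorem, $Z=\max_\lambda\sum_j|\lambda(\psi_j)|$. For a fixed $\lambda$,
\[
\sum_j\E|\lambda(\psi_j)|=\lambda\Big(\sum_j\E\big[\sgn(\lambda(\psi_j))\,\psi_j\big]\Big)\le\sup_x\sum_j\E\,|\psi_j|_\cC(x),
\]
because $|\lambda|\le\|\cdot\|_\cC$. Symmetrization and the contraction principle \cite[Chapter 11]{BLM} give
\begin{align*}
\E\sup_\lambda\sum_j\big(|\lambda(\psi_j)|-\E|\lambda(\psi_j)|\big)
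&\le2\,\E\sup_\lambda\sum_j\zeta_j|\lambda(\psi_j)|\\
&\le2\,\E\sup_\lambda\sum_j\zeta_j\lambda(\psi_j)=2\,\E\,\cN_\tau\Big(\sum_j\zeta_j\psi_j\Big).
\end{align*}
Hence $\E Z\le\eps/2$.

Let $Z_j$ be defined like $Z$ with the $j$th term omitted. Using a maximizing $\lambda$, we see that $0\le Z-Z_j\le\beta$ and $\sum_j(Z-Z_j)\le Z$. Thus $Z/\beta$ is self-bounding, and \cite[Theorem 6.12]{BLM} gives
\[
\Prob(Z\ge\E Z+t)\le\exp\Big(-\frac{t^2}{\beta(2\E Z+2t/3)}\Big).
\]
Take $t=\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $d_1,d_2,d_3$ be the coordinates of $d$, and let $d_0=1$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Define
\[
q_{j,r}(d)=d_re^{i\kappa d\cdot\Theta_j},\qquad g_{j,r}=A^*q_{j,r},\qquad\psi_{j,r}(x)=\chi(|x-\Theta_j|/\Delta)\,g_{j,r}(x),
\]
and let $e_{j,r}=g_{j,r}-\psi_{j,r}$ be the sidelobes. Since $\kappa\Delta\ge1$,
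\begin{equation}\label{eq:pieces}
\begin{aligned}
|\psi_{j,r}|_\cC(x)&\le C\mu(x,\Theta_j)1_{|x-\Theta_j|<\Delta/2},\\
|e_{j,r}|_\cC(x)&\le C\mu(x,\Theta_j)1_{|x-\Theta_j|\ge\Delta/4}.
\end{aligned}
\end{equation}

Expanding \eqref{eq:mainlobe} at $\xi=0$ shows that $\Sigma=\int dd^T\,d\nu$ satisfies $\Sigma\succeq2\alpha I$. At $\Theta_j$, the function $g_{j,0}$ has value $1$ and gradient $0$. The functions $g_{j,1},g_{j,2},g_{j,3}$ vanish there, and their gradients in $\R^3$ are the columns of $-i\kappa\Sigma$. Together with \eqref{eq:mainlobe} and $\mu\le1$, this shows that $(\psi_{j,r})_r$ is a $B$-lobe system with $B$ depending only on $\alpha$. Let $\eps$ be as in Lemma \ref{lem:cert}. The left side of \eqref{eq:overlap} is zero, because $|x-\Theta_i|\ge\Delta/2$ for $x\in V_j$ and $i\ne j$.

Fix $r$ and drop it from the notation. Put $\tau=\eps/(150(\sqrt k+\log\kappa))$. The first term of \eqref{eq:twoterms} is at most $C\mu_{\rm in}$. For the second, the choice $q=\sum_j\zeta_jq_j$ gives
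\[
\E\,\cN_\tau\Big(\sum_j\zeta_j\psi_j\Big)\le\E\Big\|\sum_j\zeta_je_j\Big\|_\cC+\tau\sqrt k .
\]
The norm on the right is the supremum of $|\sum_j\zeta_j\kappa^{-m}\partial^me_j(x)|$ over $m\le2$ and over the unit tangent bundle of $\Sp$. By \eqref{eq:pieces}, each of these sums has independent centered terms bounded by $C\mu_{\rm out}$, with total variance at most $Cv$. The sums are $Ck\kappa$-Lipschitz on the tangent bundle, and $k\le C\kappa^2$. Up to an error $\eps/100$, we may therefore restrict to a net of $C_\alpha\kappa^9$ points. Bernstein's inequality and a union bound yield
\[
\E\Big\|\sum_j\zeta_je_j\Big\|_\cC\le\frac\eps{100}+C_\alpha\big(\sqrt{v\log\kappa}+\mu_{\rm out}\log\kappa\big).
\]
Thus \eqref{eq:twoterms} holds if $c_\alpha$ is small.

Finally, $\cN_\tau(\psi_j)\le\beta:=C\mu_{\rm out}+\tau$, and $\eps/(6\beta)\ge12\log\kappa$ if $c_\alpha$ is small. By Lemma \ref{lem:signs}, \eqref{eq:synth} fails with probability at most $4\kappa^{-12}\le\kappa^{-10}$. Lemma \ref{lem:cert} completes the proof.
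\end{proof}

The following case describes detectors spread over a curved surface. The number $\mu_0$ is the sidelobe floor caused by using finitely many of them.

\begin{corollary}\label{cor:floor}
Suppose that \eqref{eq:mainlobe} holds and that $\mu(x,y)\le C_0/(\kappa|x-y|)+\mu_0$. Let each $\Theta_j$ be uniform on a cap $S_j$ of radius $\Delta\le1$. Then the conclusion of Theorem \ref{thm:general} holds provided that
\[
\kappa\Delta\ge C\log\kappa,\qquad(\mu_0+k\mu_0^2)\log\kappa\le c,
\]
where $C$ and $c$ depend only on $\alpha$ and $C_0$.
\end{corollary}

\begin{proof}
Integration over a cap gives $\mu_{\rm in}\le C_0/(\kappa\Delta)+\mu_0$, and clearly $\mu_{\rm out}\le4C_0/(\kappa\Delta)+\mu_0$. Among the sources at distance at least $\Delta/4$ from $x$, the $n$th nearest is at distance at least $c\Delta\sqrt n$. Hence $v\le CC_0^2\log(2k)/(\kappa\Delta)^2+2k\mu_0^2$, and \eqref{eq:cond} follows.
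\end{proof}

Adding the bound on $\mu$ over the sources would allow $k$ of order $\min\{\kappa,1/\mu_0\}$. Up to logarithms, the corollary allows the square of this number.

\section{The Open Spherical Array}
\subsection{Setup and Main Result}
An \emph{open spherical array} is a probability measure $\nu$ on $\Sp$ that agrees with $\sigma$ on all polynomials of degree at most $5\kappa$. Examples are $\sigma$ itself and the Gauss product rule, which has $M=O(\kappa^2)$ detectors.

\begin{theorem}\label{thm:sphere}
There are absolute constants $C,D$ with the following property. Let $\nu$ be an open spherical array. Suppose that the sets $S_j$ are at mutual distance at least $D/\kappa$, and that each $\Theta_j$ falls in any given cap of radius $1/\kappa$ with probability at most $1/D$. Then $X$ is $(C,\sqrt k)$-resolved with probability at least $1-4e^{-\sqrt k}$.

Moreover, every $D/\kappa$-separated set of $k\le\kappa/D$ points is $(C,\sqrt k)$-resolved.
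\end{theorem}

The first statement has no further condition on $k$ or $\kappa$. For example, take any $3D/\kappa$-separated configuration and move each point independently and uniformly within distance $D/\kappa$. This allows $k\ge c\kappa^2$, a fixed fraction of the number of detectors in the product rule. The number of sources and the noise amplification are thus both of optimal order.

We recall some standard facts. Let $\cP_L$ be the space of polynomials of degree at most $L$ on $\Sp$, and let $g_l$ be the component of $g$ in the spherical harmonics of degree $l$. Bernstein's inequality gives $\|g\|_\cC=\|g\|_\infty$ on $\cP_\kappa$. A \emph{multiplier} is an operator $g\mapsto\sum_lm_lg_l$. Every integral operator whose kernel depends only on $|x-y|$ is a multiplier. We identify $g$ with the measure $g\sigma$, and write $A_\sigma$ for $A$ when $\nu=\sigma$.

\smallskip\noindent\emph{Bessel functions.} The operator $A_\sigma$ is the multiplier $i^lj_l(\kappa)$. The finite expansion of $j_l^2+y_l^2$ in \cite[\S10.49]{DLMF} gives, for $l\le\kappa/4$,
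\begin{equation}\label{eq:bessel}
\kappa^2j_l(\kappa)^2\le\sum_{m=0}^l\binom{2m}m\frac{(l+m)!}{(l-m)!\,(2\kappa)^{2m}}\le\sum_{m\ge0}\Big(\frac{l+1/2}\kappa\Big)^{2m}\le2 .
\end{equation}

\smallskip\noindent\emph{Localized kernels} \cite[\S2.6]{DX}. Let $m$ be smooth on $[0,\infty)$, constant near $0$, and zero on $[1,\infty)$. For $1\le L\le\kappa$, the multiplier $m(l/L)$ has kernel $\Psi(x,y)=\sum_lm(l/L)(2l+1)P_l(x\cdot y)$, where $P_l$ is the Legendre polynomial. For every $J$ there is an integer $r$ such that
\begin{equation}\label{eq:local}
|\Psi(\cdot,y)|_\cC(x)\le C_J\|m\|_{C^r}\,L^2(1+L|x-y|)^{-J}.
\end{equation}

\smallskip\noindent\emph{Designs} \cite{BRV}. There is a $c/\kappa$-separated set $x_1,\dots,x_N\in\Sp$ with $\kappa^2\le N\le C\kappa^2$ such that $N^{-1}\sum_ig(x_i)=\int g\,d\sigma$ for all $g\in\cP_{5\kappa}$. It is used only in the proofs.

\smallskip\noindent\emph{Packing.} The sum of $(1+\kappa|x-y|)^{-3}$ over the points $y$ of an $s/\kappa$-separated set is at most $C_s$. If $s\ge1$, the points with $|x-y|\ge s/(2\kappa)$ contribute at most $Cs^{-3}$.

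\subsection{Proof of the Main Result}
Two more lemmas are needed. The first says that the array can synthesize any pattern $g$ of low degree together with an echo $Eg$. The echo may carry as much energy as $g$, but it is spread out.

\begin{lemma}\label{lem:echo}
Let $\kappa\ge48$. There is a real multiplier $E$ on $\cP_{\kappa/4}$ such that, for $g\in\cP_{\kappa/4}$ and $\tau\ge1/\kappa$,
\[
\|Eg\|_2\le7\|g\|_2,\qquad\|Eg\|_\infty\le4\kappa\|g\|_1,\qquad\cN_\tau(g+Eg)\le C\kappa\tau\|g\|_2 .
\]
\end{lemma}

\begin{proof}
The operator $\Gamma=2\kappa^2A_\sigma^*A_\sigma$ has kernel $2\kappa\sin(\kappa r)/r$, where $r=|x-y|$. Write $\Gamma=\Gamma_0+\Gamma_1$ by multiplying this kernel by $(1-r)_+$ and by $\min\{r,1\}$, respectively. We claim that
\begin{equation}\label{eq:split}
\|\Gamma_0g-g\|_\infty\le\tfrac12\|g\|_\infty,\qquad\|\Gamma_1g\|_\infty\le2\kappa\|g\|_1\qquad(g\in\cP_{\kappa/4}).
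\end{equation}
The second bound is immediate. For the first, let $\|g\|_\infty=1$ and fix $x$. The mean of $g$ on the circle $|y-x|=r$ is $G(r)=\sum_lP_l(1-r^2/2)g_l(x)$. This is an even polynomial of degree at most $\kappa/2$, bounded by $1$ on $[-2,2]$, and $G(0)=g(x)$. Since $r$ has density $r/2$ under $\sigma$,
\[
\Gamma_0g(x)=\kappa\int_0^1\sin(\kappa r)(1-r)G(r)\,dr .
\]

The function $T(w)=G(2\sin w)$ is a trigonometric polynomial of degree at most $\kappa/2$, bounded by $1$. Bernstein's inequality and Taylor's series give $|T(a+ib)-T(a)|\le e^{\kappa|b|/2}-1$. For real $s$, the equation $2\sin(a+ib)=is$ has a solution with $a=0$ and $|b|\le|s|/2$. A solution of $2\sin(a+ib)=1+is$ has $|\sin a|\le1/2$, and so $|b|\le|s|$. Hence
\[
|G(is)-G(0)|\le e^{\kappa|s|/4}-1,\qquad|G(1+is)|\le e^{\kappa|s|/2}.
\]
Deform $[0,1]$ into the two vertical rays above its endpoints. This gives
\[
\frac\kappa i\int_0^1e^{i\kappa r}(1-r)G(r)\,dr=\kappa\int_0^\infty e^{-\kappa s}\big[(1-is)G(is)+ise^{i\kappa}G(1+is)\big]\,ds .
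\]
The right side differs from $G(0)$ by at most
\[
\kappa\int_0^\infty e^{-\kappa s}\big(e^{\kappa s/4}-1+2se^{\kappa s/2}\big)\,ds=\frac13+\frac8\kappa\le\frac12 .
\]
The same holds with $-i$ in place of $i$, using the lower half-plane. Averaging the two estimates proves \eqref{eq:split}.

It follows that $\Gamma_0$ is invertible on $\cP_{\kappa/4}$, that its inverse has norm at most $2$ for $\|\cdot\|_\infty$, and that its eigenvalues $n_l$ lie in $[1/2,3/2]$. Set $E=\Gamma_0^{-1}\Gamma_1$. The bound on $\|Eg\|_\infty$ follows from \eqref{eq:split}. The eigenvalues of $I+E=\Gamma_0^{-1}\Gamma$ are $2\kappa^2j_l(\kappa)^2/n_l$. They lie in $[0,8]$ by \eqref{eq:bessel}, which gives the bound on $\|Eg\|_2$.

Finally, $g+Eg=A_\sigma^*q$ for $q=\sum_l2\kappa^2i^lj_l(\kappa)n_l^{-1}g_l$, and $\|q\|=\|q\|_2\le6\kappa\|g\|_2$. To compare $A^*q$ with $A_\sigma^*q$, note that $\kappa^{-m}\partial^me^{-i\kappa d\cdot x}$, for $m\le2$, is $e^{-i\kappa d\cdot x}$ times a bounded polynomial of degree at most $2$ in $d$. The Taylor polynomial of this exponential of degree $\lceil4\kappa\rceil-1$ has error at most $(e/4)^{4\kappa}\le e^{-\kappa}$. After this replacement, the integrals against $\nu$ and $\sigma$ agree. Thus $\|A^*q-A_\sigma^*q\|_\cC\le Ce^{-\kappa}\|q\|\le C\tau\|q\|$, which proves the last bound.
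\end{proof}

With random signs, the echo of $k$ main lobes has size about $\sqrt k/\kappa$ at a typical point. A union bound over all points would cost a factor $\sqrt{\log\kappa}$. The next lemma avoids this loss. We cancel the rare large values of the echo with new main lobes, then cancel the large values of their echo, and so on. The points in this lemma are deterministic.

\begin{lemma}\label{lem:core}
Let $\kappa\ge48$, and let $y_1,\dots,y_k$ be $1/\kappa$-separated. Let $\psi_j\in\cP_{\kappa/8}$ be real, with $|\psi_j(x)|\le B(1+\kappa|x-y_j|)^{-3}$. If $1/\kappa\le\tau\le1/\sqrt k$, then
\[
\E\,\cN_\tau\Big(\sum_j\zeta_j\psi_j\Big)\le C_B\Big(\tau\sqrt k+(k/\kappa^2)^{1/4}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: nested bands.} Let $L_n=\kappa(1/4-2^{-n-3})$ for $n\ge0$. For $n\ge1$, choose a smooth $m_n$ with values in $[0,1]$, equal to $1$ on $[0,L_{n-1}/\kappa]$ and to $0$ on $[L_n/\kappa,\infty)$, with $\|m_n\|_{C^r}\le C_r2^{nr}$. Let $\Psi_n$ be the kernel of the multiplier $m_n(l/\kappa)$. Using the design, define
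\[
T_nz=\frac1N\sum_{i=1}^Nz_i\Psi_n(\cdot,x_i)\in\cP_{L_n},\qquad z\in\R^N .
\]
If $g\in\cP_{L_{n-1}}$ is real and $z_i=g(x_i)$, then $T_nz=g$. There is an absolute $H\ge2$ such that
\begin{equation}\label{eq:T}
\|T_nz\|_\infty\le H^n\|z\|_\infty,\qquad\|T_nz\|_1\le\frac{H^n}N\|z\|_1,\qquad\|T_nz\|_2\le\frac{\|z\|_2}{\sqrt N}.
\end{equation}
The first two bounds follow from \eqref{eq:local} and packing. The third follows by duality, since $0\le m_n\le1$ and $\sum_i|g(x_i)|^2=N\|g\|_2^2$ on $\cP_{\kappa/4}$.

Let $\gamma$ be a standard Gaussian vector, and let $\gamma1_I$ be the vector obtained by setting its entries outside $I$ to zero. Define
\[
W_n=\max_{\emptyset\ne I\subset\{1,\dots,N\}}\Big(\frac N{|I|}\Big)^{1/4}\E\,\cN_{1/\kappa}\big(T_n(\gamma1_I)\big).
\]
By \eqref{eq:T} we have the crude bound $W_n\le H^nN^2$.

\emph{Step 2: one truncation.} Let $n\ge0$. Suppose that the real functions $\phi_1,\dots,\phi_p\in\cP_{L_n}$ satisfy
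\begin{equation}\label{eq:family}
\|\phi_j\|_1\le\frac aN,\qquad\Big\|\sum_js_j\phi_j\Big\|_2\le\frac{a\|s\|_2}{\sqrt N}\quad(s\in\R^p).
\end{equation}
Put $u=p/N$ and $g=\sum_j\gamma_j\phi_j$. We claim that, for $t>0$ and $\tau\ge1/\kappa$,
\begin{equation}\label{eq:step}
\E\,\cN_\tau(g)\le Ca\kappa\tau\sqrt u+H^{n+1}t+Ca\kappa\tau\,W_{n+1}\,\Prob\big(4a\sqrt u\,|\gamma_1|>t\big)^{1/4}.
\end{equation}
By Lemma \ref{lem:echo}, the first term bounds $\E\,\cN_\tau(g+Eg)$. It remains to treat $Eg=T_{n+1}z$, where $z_i=(Eg)(x_i)$. The vector $z$ is a centered Gaussian vector. The $L^2$ bound on $E$ gives $\operatorname{Cov}(z)\preceq49a^2I$. The $L^\infty$ bound gives
\[
\operatorname{Var}(z_i)\le p\,(4\kappa a/N)^2\le16a^2u .
\]

Let $S(z)_i=\sgn(z_i)(|z_i|-t)_+$ be the soft threshold of $z$. By \eqref{eq:T},
\[
\cN_\tau\big(T_{n+1}(z-S(z))\big)\le H^{n+1}t .
\]
For the remainder, consider the seminorm $\rho(w)=\cN_{1/\kappa}(T_{n+1}w)$ on $\R^N$, and note that $\cN_\tau\le\kappa\tau\,\cN_{1/\kappa}$. Let $z'$ be an independent copy of $z$, and let $z_\theta=z\sin\theta+z'\cos\theta$. For each $\theta$, the pair $(z_\theta,\frac d{d\theta}z_\theta)$ has the law of $(z,z')$. Since $S$ is odd, $\E S(z')=0$. With $J=\{i:|z_i|>t\}$, Jensen's inequality and the chain rule give
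\[
\E\rho(S(z))\le\E\rho\big(S(z)-S(z')\big)\le\int_0^{\pi/2}\E\rho\Big(\frac d{d\theta}S(z_\theta)\Big)d\theta=\frac\pi2\,\E\rho(z'1_J).
\]
Here $z'$ is independent of $J$. Adding an independent centered Gaussian vector with covariance $49a^2I-\operatorname{Cov}(z)$ turns $z'$ into $7a$ times a standard Gaussian vector. By Jensen's inequality, applied conditionally on $J$ and then to the fourth root,
\[
\E\rho(z'1_J)\le7aW_{n+1}\,\E(|J|/N)^{1/4}\le7aW_{n+1}\max_i\Prob(|z_i|>t)^{1/4}.
\]
This proves \eqref{eq:step}.

\emph{Step 3: closing the recursion.} By \eqref{eq:T}, the functions $N^{-1}\Psi_n(\cdot,x_i)$, $i\in I$, satisfy \eqref{eq:family} with $a=H^n$ and $u=|I|/N\le1$. Apply \eqref{eq:step} with $\tau=1/\kappa$ and $t=\lambda u^{1/4}$. Markov's inequality for the fourth moment bounds the fourth root of the probability by $CH^nu^{1/4}/\lambda$. Dividing by $u^{1/4}$, we obtain
\[
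W_n\le CH^n+H^{n+1}\lambda+CH^{2n}W_{n+1}/\lambda\qquad(\lambda>0).
\]
The choice $\lambda=\sqrt{1+W_{n+1}}$ gives $1+W_n\le CH^{2n}\sqrt{1+W_{n+1}}$. Iterating,
\[
\log(1+W_1)\le\sum_{n=1}^{p}2^{1-n}\log(CH^{2n})+2^{-p}\log(1+H^{p+1}N^2)
\]
for every $p$. Letting $p\to\infty$ shows that $W_1$ is bounded by an absolute constant.

\emph{Step 4: the given functions.} We have $\|\psi_j\|_1\le CB\kappa^{-2}$ and, by packing, $\sum_j|\psi_j|\le CB$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:besselbd}
\Big\|\sum_js_j\psi_j\Big\|_2^2\le CB\sum_js_j^2\|\psi_j\|_1\le CB^2\kappa^{-2}\|s\|_2^2 .
\end{equation}
So \eqref{eq:family} holds with $n=0$, $a=CB$ and $u=k/N$. Apply \eqref{eq:step} with $t=u^{1/4}$. The first term is at most $C_B\tau\sqrt k$. Markov's inequality for the twelfth moment bounds the probability by $C_Bu^3$. Since $\kappa\tau\le u^{-1/2}$, the last two terms are at most $C_Bu^{1/4}\le C_B(k/\kappa^2)^{1/4}$. Finally, write $\gamma_j=\zeta_j|\gamma_j|$. Jensen's inequality shows that the expectation with signs is at most $\sqrt{\pi/2}$ times the Gaussian one.
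\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Under either hypothesis, $k\le C\kappa^2/D$. For $k\ge2$ this follows from the separation. For a single random point, it holds because some cap of radius $1/\kappa$ has probability at least $1/(4\kappa^2)$. In particular, $\kappa$ is large when $D$ is large.

Fix a smooth $m$ with values in $[0,1]$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/10,\infty)$. Let $K(x,y)=\sum_lp_lP_l(x\cdot y)$, where $(p_l)$ is the probability vector proportional to $m(l/\kappa)(2l+1)$. Define
\[
\psi_{j,0}(x)=K(x,\Theta_j),\qquad\psi_{j,r}(x)=\kappa\,(x-\Theta_j)_r\,K(x,\Theta_j)\quad(r=1,2,3).
\]
These are real elements of $\cP_{\kappa/8}$, and \eqref{eq:local} with $J=4$ gives
\begin{equation}\label{eq:decay}
|\psi_{j,r}|_\cC(x)\le C(1+\kappa|x-\Theta_j|)^{-3}.
\end{equation}

We check that they form $B$-lobe systems with $B$ absolute. Property (b) holds because $K(\cdot,y)$ has value $1$ and gradient $0$ at $y$. For (a), let $\theta$ be the angle between $x$ and $y$. By \eqref{eq:decay}, there is $C_1\ge16$ such that $|K|\le1/2$ when $\kappa\theta\ge C_1$. For smaller $\theta$, recall that $P_l(\cos\theta)$ is a convex combination of the functions $\cos n\theta$ with $n\le l$, in which the mean of $n^2$ is $l(l+1)/2$. Hence $|P_l|\le1$, and $0\le P_l(\cos\theta)\le1-l^2\theta^2/6$ when $l\theta\le1$. The degrees between $\kappa/(2C_1)$ and $\kappa/C_1$ carry a fixed share of the weights $p_l$. Thus $|K|\le1-c\kappa^2\theta^2$ when $\kappa\theta\le C_1$, which proves (a).

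Let $\eps$ be the resulting absolute constant in Lemma \ref{lem:cert}. Put $\tau=\tau_0/\sqrt k$. We choose $\tau_0\le1$ small first and $D$ large afterwards, so that in particular $\tau\ge1/\kappa$. By \eqref{eq:decay} and packing, the left side of \eqref{eq:overlap} is at most $CD^{-3}\le\eps$. It remains to prove \eqref{eq:synth}. Fix $r$ and drop it from the notation.

At most one set $S_j$ is at distance less than $D/(2\kappa)$ from a given $x$. Covering $\Sp$ by caps of radius $1/\kappa$ with $1/\kappa$-separated centers gives $\E|\psi_j|_\cC(x)\le C/D$ for this $j$. The other indices contribute at most $CD^{-3}$ in total. By Lemma \ref{lem:core}, applied conditionally on $X$, the left side of \eqref{eq:twoterms} is therefore at most
\[
C\big(D^{-1}+\tau_0+D^{-1/4}\big)\le\eps/2 .
\]
Lemma \ref{lem:echo} also gives
\[
\cN_\tau(\psi_j)\le4\kappa\|\psi_j\|_1+C\kappa\tau\|\psi_j\|_2\le C\tau\le\frac\eps{6\sqrt k}.
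\]
By Lemma \ref{lem:signs}, \eqref{eq:synth} fails with probability at most $4e^{-\sqrt k}$.

If instead $X$ is any $D/\kappa$-separated set with $k\le\kappa/D$, then Lemma \ref{lem:echo} and \eqref{eq:besselbd} give, for all $s\in[-1,1]^k$,
\[
\cN_\tau\Big(\sum_js_j\psi_j\Big)\le\frac{Ck}\kappa+C\tau\sqrt k\le\frac CD+C\tau_0<\eps .
\]
In both cases Lemma \ref{lem:cert} completes the proof.
\end{proof}

\section{Comparison with the Worst Case}
\subsection{Unstructured Sources}
We now show that the threshold $k\asymp\kappa$ found by adding coherences reflects a real property of the open sphere. Let $\nu=\sigma$, and let $\Pi$ be the multiplier $m(l/\kappa)$ from the last proof. Then $\Pi f$ is the image of the sources that an ideal array would form at the Rayleigh scale. For a single plane wave, $\kappa\|Af\|\asymp\|\Pi f\|_2$.

\begin{proposition}\label{prop:silent}
Fix $0<\eps<1/2$ and let $\kappa$ be sufficiently large.
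\begin{enumerate}[(i)]
\item If $f$ has at most $\kappa^{1-\eps}$ points in its support and $\|f\|_\TV\le\kappa^{100}\|\Pi f\|_2$, then $\kappa\|Af\|\ge\frac13\|\Pi f\|_2$.
\item There is an $f\ne0$ with at most $C_\eps\kappa$ points in its support such that $\|f\|_\TV\le\|\Pi f\|_2$ and $\kappa\|Af\|\le C\eps\|\Pi f\|_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $F=\Pi f$. The caps of radius $\kappa^{-1+\eps/4}$ about the support of $f$ have total measure at most $\kappa^{-1-\eps/2}$. Outside them, \eqref{eq:local} gives $|F|\le C_\eps\kappa^{-101}\|f\|_\TV$. Hence $\|F\|_1=o(\kappa^{-1/2})\|F\|_2$. By \eqref{eq:split},
\[
2\kappa^2\|Af\|^2\ge\langle\Gamma F,F\rangle\ge\tfrac12\|F\|_2^2-2\kappa\|F\|_1^2=\big(\tfrac12-o(1)\big)\|F\|_2^2 .
\]

(ii) The finite Hankel expansion \cite[\S10.49]{DLMF} reads
\[
\kappa j_l(\kappa)=\operatorname{Re}\Big[(-i)^{l+1}e^{i\kappa}\sum_{n=0}^l\frac{(l+n)!}{n!\,(l-n)!}\Big(\frac i{2\kappa}\Big)^n\Big].
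\]
For $l\le4\sqrt\kappa$, the $n$th term is bounded by $9^n/n!$, and for fixed $n$ it equals $(il^2/2\kappa)^n/n!+o(1)$. Thus, uniformly in this range,
\[
\kappa j_l(\kappa)=\sin\big(\kappa-l\pi/2+l^2/(2\kappa)\big)+o(1).
\]
Choose $t_0\in[1,3]$ with $\kappa+t_0^2/2\in\pi\mathbb Z$. Then $\kappa|j_l(\kappa)|\le4\eps$ for all even $l$ with $|l/\sqrt\kappa-t_0|\le\eps$. Fix a nonzero smooth function $\varphi$ supported in $[-1,1]$ and a point $y\in\Sp$, and set
\[
F(x)=\sum_{l\text{ even}}\varphi\Big(\frac{l/\sqrt\kappa-t_0}\eps\Big)(2l+1)P_l(x\cdot y).
\]
We have $\|F\|_2^2\asymp\eps\kappa$ and $\kappa\|AF\|\le4\eps\|F\|_2$. Since $F$ is the even part of a kernel covered by \eqref{eq:local} with $L=4\sqrt\kappa$,
\[
|F(x)|\le C_\eps\kappa\big(1+\sqrt\kappa\,\dist(x,\{y,-y\})\big)^{-3}.
\]

Hence there is a smooth cutoff $\chi$, supported in two caps of radius $C_\eps/\sqrt\kappa$, such that $\|F-\chi F\|_2\le\eps\|F\|_2$. Its derivatives of order $r$ can be taken to be $O(\kappa^{r/2})$. By Jackson's theorem, $\chi$ is within $O(\kappa^{-10})$ of $\cP_{\kappa/20}$ in the uniform norm. So there is $G\in\cP_{\kappa/16}$ with $\|\chi F-G\|_\infty=O_\eps(\kappa^{-9})$. Define
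\[
f=\frac1N\sum_i(\chi F)(x_i)\,\delta_{x_i}.
\]
This measure has $O_\eps(\kappa)$ atoms, and $\|f\|_\TV=O_\eps(1)$. Exactness of the design, with the Taylor estimate from Lemma \ref{lem:echo}, gives $\Pi f=G+O_\eps(\kappa^{-9})$ and $Af=AG+O_\eps(\kappa^{-9})$. Therefore $\|\Pi f\|_2\ge(1-\eps-o(1))\|F\|_2$. By \eqref{eq:bessel},
\[
\kappa\|Af\|\le\kappa\|AF\|+\sqrt2\,\|G-F\|_2+o(1)\le6\eps\|F\|_2 .\qedhere
\]
\end{proof}

Thus, at every high frequency, order $\kappa$ waves crowded near two opposite directions can hide from the array. By Theorem \ref{thm:sphere}, order $\kappa^2$ waves in typical separated positions cannot, whatever their amplitudes.

\subsection{Separated Sources in Special Position}
In the planar version of the problem, the randomness of the directions cannot be dropped, no matter how large the separation constant is.

\begin{proposition}\label{prop:circle}
For every $D>0$ there is a number $x\ge D$ such that, with $\kappa=xk$,
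\[
\liminf_{k\to\infty}\ \frac1k\int_0^{2\pi}\Big|\sum_{j=1}^ke^{i\kappa\cos(\theta-2\pi j/k)}\Big|^2\frac{d\theta}{2\pi}=0 .
\]
\end{proposition}

\begin{proof}
By the Jacobi--Anger expansion, the expression equals $k\sum_{n\in\mathbb Z}J_{nk}(xk)^2$. Let $x$ lie between two consecutive integers larger than $D$. The terms with $|n|>x$ are exponentially small in total. For $0\le n<x$, the Hankel and Debye formulas \cite[\S\S10.17, 10.19]{DLMF} give
\[
kJ_{nk}(xk)^2=\frac{2\cos^2(k\phi_n(x)-\pi/4)}{\pi\sqrt{x^2-n^2}}+o(1),\qquad\phi_n(x)=\sqrt{x^2-n^2}-n\arccos\frac nx .
\]
The derivatives $\phi_n'(x)=\sqrt{x^2-n^2}/x$ are linearly independent, as their branch points show. By analyticity, the numbers $\phi_n(x)$ and $\pi$ are then rationally independent for all but countably many $x$. For such an $x$, Kronecker's theorem gives a sequence of $k$ along which all the cosines tend to zero.
\end{proof}

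These sources have unit amplitudes and angular spacing $2\pi x/\kappa$, yet $\|Af\|=o(\sqrt k)$ along the sequence. Since $\|f\|_*=k$, the planar form of \eqref{eq:resolved} with $\Lambda=\sqrt k$ fails for $\hat f=0$.

\section{Discussion and Future Work}
For sources placed independently in separated sets, off-grid recovery on a fixed array is governed by squared coherences, and no assumption on the amplitudes is needed. For the open sphere this gives the optimal order $\kappa^2$ for the number of sources, at every frequency. We have not optimized the constants or run numerical experiments.

We have not decided whether every $D/\kappa$-separated set on the sphere is resolved when $k\gg\kappa$. Proposition \ref{prop:circle} shows that a proof would have to use a feature of three dimensions. It would also call for cancellation in sums of $e^{i\kappa|x-y|}$ over arbitrary separated sets. Bourgain and Rudnick \cite{BR} obtained such cancellation near the threshold $k\approx\kappa$ in their work on toral eigenfunctions.

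Our theorems concern the convex program \eqref{eq:tv} and its restrictions to grids. It remains open whether structured hard thresholding with grid refinement succeeds in the same range for all amplitudes. Finally, Corollary \ref{cor:floor} gives order $\kappa^2/\log^2\kappa$ sources for any smooth closed surface of positive curvature. Removing the logarithms there requires a substitute for Lemma \ref{lem:echo}, since the echo no longer preserves the degree of a polynomial.

\end{document}
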